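# The Memory Needed to Estimate Sample Entropy in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sample entropy of a time series with $N$ templates is $-\log(B/A)$, where $A$ and $B$ count the pairs of templates of lengths $m$ and $m+1$ that agree within a tolerance $r$. Exact algorithms store the series, and uniform Monte Carlo sampling needs about $\sqrt N$ templates when $B$ is of order $N$. We give a randomized algorithm that reads the series once. For every series with $B\ge b$, it estimates sample entropy within $\epsilon$, with probability $9/10-O(1/N)$, while storing $O(m4^m\epsilon^{-2}(1+N/b)\log^2N)$ numbers. We prove that this is optimal up to a polylogarithmic factor in $N$, provided that $\epsilon\le1/200$ and $C_m\epsilon^{-2}\le b\le\epsilon^2N^2/C_m$, where $C_m=(4m)^{4m+2}$. With additional logarithmic factors, one summary serves all tolerances with $B\ge b$ simultaneously. For counting close pairs, the upper and lower bounds extend to every norm, with $4^m$ replaced by the square of a spectral constant of the norm.

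**Keywords:** sample entropy; correlation sum; streaming algorithm; Monte Carlo method; memory lower bound

## 1. Introduction

Sample entropy (SampEn) [1] measures how often two similar stretches of a signal remain similar for one more step. Like approximate entropy [2], it descends from the correlation sums used to estimate Kolmogorov entropy [3]. Evaluating it amounts to counting close pairs among $N$ vectors.

The kd-tree [4] and sliding box [5] algorithms count these pairs exactly, with the series held in memory. Liu, Jiang and Xu [6] introduced the Monte Carlo algorithm MCSampEn, which averages the counts in $N_1$ uniform samples of $N_0$ templates. They observed that its error grows with the randomness of the signal, and they left data beyond the terabyte scale for future work. The dependence on the signal is inherent in uniform sampling. By Theorem 3 of [6], the samples contain about $N_1N_0^2B/N^2$ matched pairs on average. If $B$ is of order $N$, seeing even one match requires $N_0N_1=\Omega(\sqrt N)$.

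This raises the question of how much must be remembered when an arbitrary series is read once. If matching means equality, the problem is that of the second frequency moment, for which polylogarithmic memory suffices [7], also in sliding windows [8] and by sampling methods [9]. For unrestricted similarity relations, estimating degree moments in one pass requires linear memory [10]. Matching within a tolerance lies between these cases. Wong et al. [11] replace the correlation sum by box counts, which changes the quantity being estimated. Das, Gehrke and Riedewald [12] sketch maximum-norm joins on an integer grid of side $U$. Their error depends on a dyadic decomposition that represents each point $(\log U)^{\Theta(m)}$ times. We know of no earlier matching upper and lower bounds for sample entropy.

This study shows that, for series with $B\ge b$, the memory needed for error $\epsilon$ is

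$$4^m\,\epsilon^{-2}\,(1+N/b),$$

up to a polylogarithmic factor, in the parameter range (5) below. The upper bound needs no restriction on the parameters and no model of the signal. In particular, for fixed $m$ and $\epsilon$, it suffices to store $O(\log^2N)$ numbers whenever the average template has at least two matches. A second algorithm allows the tolerance to be chosen after the pass. This matters because the usual tolerance is a multiple of the standard deviation, which is known only at the end. Both algorithms use only distances, and their memory is nearly optimal for counting close pairs in every norm, in the same range.

The first algorithm gives each template a random score that grows as the template finds matches. A template is discarded once $k$ younger stored templates have higher scores. This rule draws on counting later occurrences [7], priority sampling [13] with growing weights [14], and elimination by younger items [15]. The closest precursor is the algorithm of Jayaram, Woodruff and Zhou [9] for equality, which compares counters of similar ages. The second algorithm uses all-distances sketches [16] and dyadic blocks [17]. The main new ingredient is an inequality (Lemmas A1 and A2) that controls the variance without transitivity of matching. The constant in this inequality also governs the lower bound.

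Section 2 describes the algorithms and their memory use. Section 3 states the error bounds, Section 4 states the lower bounds, and Section 5 concludes. The proofs for Sections 3 and 4 are in Appendix A.

## 2. Sample Entropy via Adaptive Sampling

Write $\mathbb Z_k:=\{1,\ldots,k\}$. Throughout, $N\ge2$ and $L:=1+\log_2N$, and implied constants are absolute.

For a real series $\mathbf u=(u_i:i\in\mathbb Z_{N+m})$ and $i\in\mathbb Z_N$, the templates are $\mathbf x_i:=[u_i,\ldots,u_{i+m-1}]$ and $\mathbf y_i:=[u_i,\ldots,u_{i+m}]$. For $r>0$, let

$$A:=\#\{i<j:\|\mathbf x_i-\mathbf x_j\|_\infty\le r\},\qquad B:=\#\{i<j:\|\mathbf y_i-\mathbf y_j\|_\infty\le r\}.$$

Then $A\ge B$, and $\mathrm{SampEn}(\mathbf u,m,r):=-\log(B/A)$ when $B>0$.

To treat both counts together, consider points $\mathbf p_1,\ldots,\mathbf p_N$ of a metric space with distance $\rho$, arriving in this order. We write $i\sim j$, and say that $i$ and $j$ *match*, if $\rho(\mathbf p_i,\mathbf p_j)\le r$. Let $M[s,t]$ be the number of matched pairs $i<j$ in the window $\{s,\ldots,t\}$, and let $M=M(r):=M[1,N]$. For $i\le t$, define

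$$c_i(t):=\#\{j:i\le j\le t,\ j\sim i\},\qquad d_i:=c_i(N)-1.$$

Thus $c_i(t)\ge1$ and $M=\sum_id_i$.

**Algorithm 1** (given tolerance $r$ and an integer $k\ge2$).

A record consists of $(i,\mathbf p_i,\xi_i,c_i,w_i)$, and its *score* is $c_i/\xi_i$. When $\mathbf p_t$ arrives:

1. Increase $c_i$ by one for every stored $i$ with $i\sim t$.
2. Store record $t$ with $c_t=w_t=1$ and an independent $\xi_t$, uniform on $(0,1)$.
3. Scan the records from youngest to oldest. At record $i$, let $z$ be the $k$-th largest score among those already kept in this scan, or $0$ if there are fewer than $k$. If $c_i/\xi_i>z$, keep the record and set $w_i\leftarrow\max\{w_i,z/c_i\}$. Otherwise delete it.

At time $t$, the estimate for the window starting at $s$ is

$$\hat M[s,t]:=\sum_{\text{stored }i\ge s}w_i(c_i-1).$$

When $r$ is unknown, we replace $c_i$ by a *distance counter* [16]. A counter for record $i$ gives every later point an independent mark, uniform on $(0,1)$. Suppose that $n$ of the later points seen so far lie within distance $r$ of $\mathbf p_i$. The counter returns $\nu(r):=n$ if $n\le2$. Otherwise it returns $\nu(r):=2/v$, where $v$ is the third smallest of their marks. The function $\nu$ is nondecreasing in $r$.

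For $n\ge3$, the variable $v$ has the Beta$(3,n-2)$ distribution. Hence $\mathrm E[v]=3/(n+1)$, $\mathrm E[v^{-1}]=n/2$ and $\mathrm E[v^{-2}]=n(n-1)/2$. For all $n\ge0$, it follows that

$$\mathrm E[\nu]=n,\qquad \mathrm E[\nu^2]\le2n^2,\qquad \mathrm E\Big[\frac1{1+\nu}\Big]\le\frac{3}{2(n+1)}.\tag{1}$$

To store a counter, order its (distance, mark) pairs by distance, breaking ties by arrival. Keep a pair only if its mark is among the three smallest up to its position. The kept pairs determine $\nu$, and a discarded pair is never needed again.

Let $G_t:=\{t-2^l+1,\ldots,t\}$, where $2^l$ is the largest power of two dividing $t$. Every index belongs to at most $L$ of the blocks $G_1,\ldots,G_N$. Every prefix $\mathbb Z_t$ is a disjoint union of at most $L$ of them.

**Algorithm 2** (all tolerances).

A record consists of $(i,\mathbf p_i,w_i)$ and two distance counters $\nu_i,\nu_i'$. All counters use independent marks. Write $g_i:=1+\nu_i$. When $\mathbf p_t$ arrives:

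1. Update all stored counters, and store record $t$ with $w_t=1$.
2. For every stored $i\in G_t$, compute
$$\pi_i:=\max_{r>0}\frac{w_ig_i(r)}{D(r)},\qquad D(r):=\sum_{\text{stored }j\in G_t}w_jg_j(r).$$
3. Independently keep each stored $i\in G_t$ with probability $\pi_i$, setting $w_i\leftarrow w_i/\pi_i$. Delete the other records of $G_t$.

After the pass, the estimate at tolerance $r$ is

$$\tilde M(r):=\sum_{\text{stored }i}w_i\nu_i'(r).$$

**Theorem 1.** *The following hold for every input.*

*(i) With probability at least $1-3/N$, Algorithm 1 holds at most $(2k+8\log N)\lceil3\log_2N\rceil$ records after every step.*

*(ii) With probability at least $1-N^{-2}$, Algorithm 2 always holds $O(\log^2N)$ records, each consisting of one point and $O(\log N)$ numbers.*

**Proof.** (i) Let $\mathcal F_i$ be the $\sigma$-field generated by the $\xi_j$ with $j>i$. The treatment of a record never depends on older records, so the whole history of the records $j>i$ is $\mathcal F_i$-measurable. Let $z_i(t)$ be the $k$-th largest score among those stored after step $t$, or $0$ if there are fewer than $k$. Set

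$$\omega_i(t):=\max\Big\{1,\ \max_{i\le\tau\le t}\frac{z_i(\tau)}{c_i(\tau)}\Big\}.\tag{2}$$

This is $\mathcal F_i$-measurable. Record $i$ is stored after step $t$ exactly when $\xi_i<1/\omega_i(t)$, and its weight is then $\omega_i(t)$.

Fix $t$ and $y\ge1$. Call a record stored after step $t$ *middle* if its score lies in $(y,2y]$. Call it *high* if its score exceeds $2y$ and $z_i(t)\le2y$. Let $X$ and $Y$ be the numbers of middle and high records. We have $Y\le k$, since the oldest of $k+1$ high records would have $z_i(t)>2y$.

Condition on $\mathcal F_i$. If $z_i(t)>2y$, record $i$ is neither middle nor high. Otherwise it is high with probability $\min\{1/\omega_i(t),c_i(t)/(2y)\}$, and middle or high with probability $\min\{1/\omega_i(t),c_i(t)/y\}$. In both cases, middle is no more likely than high.

Exposing $\xi_t,\xi_{t-1},\ldots,\xi_1$ in turn therefore gives $\mathrm E[(3/2)^X(1/2)^Y]\le1$. Hence $\mathrm E[(3/2)^X]\le2^k$, and Markov's inequality gives

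$$\Pr(X\ge2k+8\log N)\le N^{-3}.$$

Except with probability $1/N$, all $\xi_i\ge N^{-2}$, so all scores lie in $(1,N^3]$. A union bound over the $N$ times and the $\lceil3\log_2N\rceil\le2N$ dyadic score intervals proves (i).

(ii) Draw the marks of all counters in advance. In a given counter at a given time, the $l$-th pair is kept with probability $\min\{1,3/l\}$. These events are independent, because the successive relative ranks in a random permutation are independent. By the Chernoff bound, the counter holds $O(\log N)$ pairs except with probability $N^{-6}$.

Except with probability $N^{-4}$, all marks are at least $N^{-6}$. Condition on such marks, and consider step 2 with $D_0:=\sum_jw_j$, summed over the stored $j\in G_t$. Then $1\le D(r)/D_0\le1+2N^6$. Divide the tolerances into $O(\log N)$ classes according to $\lfloor\log_2(D(r)/D_0)\rfloor$.

The vector $(g_j(r))_j$ is nondecreasing in $r$ and takes finitely many values. Each class $a$ thus contains a tolerance $r_a$ at which this vector is largest. It follows that

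$$\sum_i\pi_i\le\sum_a\sum_i\frac{2w_ig_i(r_a)}{D(r_a)}=O(\log N).$$

By the Chernoff bound, step 3 leaves $O(\log N)$ records in $G_t$ except with probability $N^{-6}$. Every prefix is a union of at most $L$ blocks that have already been thinned. The total failure probability is at most $2N^{-4}+N^{-4}+N^{-5}\le N^{-2}$. □

From now on, a run is stopped and counted as a failure if it exceeds these bounds. All memory bounds below therefore hold in the worst case. With $S$ stored templates, one step of Algorithm 1 takes $O(S(m+\log N))$ operations if a heap is used for the scan.

## 3. Error Analysis

Call a set *separated* if no two distinct elements of it match. For finite separated sets $I$ and $J$, which may intersect, let $K_{I,J}$ be the matrix with entry $1$ at the matched pairs of $I\times J$ and $0$ elsewhere. Define the *overlap constant* of the metric space by

$$\lambda:=\sup_{r,I,J}\|K_{I,J}\|_2\ge1,$$

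where $\|\cdot\|_2$ is the spectral norm.

If every ball of radius $r$ contains at most $h$ points of a separated set, then all row and column sums are at most $h$, so $\lambda\le h$. Thus $\lambda$ is finite in every doubling metric space. Comparing volumes gives $\lambda\le3^m$ for every norm on $\mathbb R^m$.

For the maximum norm, $\lambda=2^m$. Indeed, a ball is the union of $2^m$ cubes of diameter $r$. Conversely, take $r=1$ and

$$I=\{1,3,\ldots,2n-1\}^m,\qquad J=\{0,2,\ldots,2n\}^m.\tag{3}$$

There are $(2n)^m$ matched pairs in $I\times J$, so $\|K_{I,J}\|_2^2\ge(4n/(n+1))^m$ for every $n$.

**Theorem 2.** *For every input and every $r>0$, the estimates $\hat M[s,t]$ and $\tilde M(r)$ are unbiased, and*

$$\mathrm{Var}\big[\hat M[s,t]\big]\le\frac{4\lambda^2L}{k-1}\,M[s,t]\,\big(t-s+1+M[s,t]\big),$$

$$\mathrm{Var}\big[\tilde M(r)\big]\le14\lambda^2L^2\,M(r)\,\big(N+M(r)\big).$$

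For given $0<\epsilon<1$ and $b\ge1$, put

$$F:=\epsilon^{-2}(1+N/b).\tag{4}$$

**Theorem 3.** *Consider a metric space with finite overlap constant $\lambda$.*

*(i) For a given $r$, Algorithm 1 with $k=1+\lceil80\lambda^2LF\rceil$ stores $O(\lambda^2F\log^2N)$ records. For each fixed window, with probability at least $19/20-3/N$,*

$$\big|\hat M[s,t]-M[s,t]\big|\le\epsilon\max\{M[s,t],b\}.$$

*(ii) There is a one-pass algorithm that stores $O(\lambda^2F\log^5N)$ points, with $O(\log N)$ numbers for each. With probability at least $1-2/N$, it estimates $M(r)$ within $\epsilon\max\{M(r),b\}$ for all $r>0$ simultaneously.*

Applying this to the two sequences of templates gives the main upper bound.

**Theorem 4.** *There are one-pass algorithms with the following guarantees for every real time series.*

*(i) For a given $r$, the first stores $O(m4^mF\log^2N)$ numbers. If $B\ge b$, it estimates $\mathrm{SampEn}(\mathbf u,m,r)$ within $\epsilon$ with probability at least $9/10-O(1/N)$. The same guarantee holds at time $t$ for each fixed window $\{s,\ldots,t\}$ that has at least $b$ matched pairs of length $m+1$. If the entries are $O(\log N)$-bit integers, then $O(\log N)$ bits per stored number suffice.*

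*(ii) The second stores $O((m+\log N)4^mF\log^5N)$ numbers. With probability at least $1-4/N$, it estimates $\mathrm{SampEn}(\mathbf u,m,r)$ within $\epsilon$ simultaneously for all $r$ at which $B\ge b$.*

Since part (ii) holds for all tolerances at once, $r$ may depend on the entire series.

## 4. Optimality

The lower bounds apply to all randomized one-pass algorithms, with no restriction on running time. Assume that

$$0<\epsilon\le\frac1{200},\qquad \frac{C_m}{\epsilon^2}\le b\le\frac{\epsilon^2N^2}{C_m},\qquad C_m:=(4m)^{4m+2}.\tag{5}$$

**Theorem 5.** *Let $r=1$, and suppose that (5) holds.*

*(i) Suppose that an algorithm estimates sample entropy within $\epsilon$, with probability at least $2/3$, for every integer series with entries in $[-5N,5N]$ and $B\ge b$. Then it uses*

$$\Omega\Big(4^m\epsilon^{-2}\Big(1+\frac N{mb}\Big)\Big)\ \text{bits}.$$

*(ii) Fix any norm on $\mathbb R^m$, with overlap constant $\lambda$. Suppose that an algorithm estimates $M$ within $\epsilon M$, with probability at least $2/3$, whenever $M\ge b$. Then it uses*

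$$\Omega\Big(\frac{\lambda^2F}{(m\log(2m))^2}\Big)\ \text{bits}.$$

By Theorems 4 and 5, the optimal number of bits for the problem in part (i) lies between $\Omega(4^mF/m)$ and $O(m4^mF\log^3N)$. Condition (5) implies $m\log(2m)=O(\log N)$, so the gap is polylogarithmic in $N$. Likewise, part (ii) matches the number of records in Theorem 3(i) up to a polylogarithmic factor.

For fixed $\epsilon$ and $b=N$, condition (5) allows $m$ of order $\log N/\log\log N$. There $4^m$ exceeds every power of $\log N$, so the base $4$ cannot be improved.

## 5. Conclusions

In the range (5), the memory needed to estimate sample entropy in one pass is $4^m\epsilon^{-2}(1+N/b)$ up to a polylogarithmic factor. Once $B\ge N$, a single memory bound covers every signal, however irregular. At the cost of logarithmic factors, the tolerance can also be chosen afterwards.

Unlike MCSampEn, these algorithms read every value, so uniform sampling remains attractive when the data are stored and matches are abundant. The results are theoretical, and we have not optimized the constants or run experiments. The exact logarithmic factors, and the optimal memory outside (5), remain open.

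## Appendix A

We begin with two deterministic lemmas. The first uses the random ordering from the proof of the Caro–Wei bound (see [18]).

**Lemma A1.** *Every separated set $I\subseteq\mathbb Z_N$ satisfies $\sum_{i\in I}d_i^2\le4\lambda^2M$.*

**Proof.** Let $V$ be the set of indices that match some other index. Let $e_j$ be the number of indices matching $j$, including $j$ itself. Then $\sum_{j\in V}e_j=\#V+2M\le4M$. Put

$$S:=\sum_{i\in I}d_i^2,\qquad h_j:=\sum_{i\in I,\ i\sim j}d_i.$$

The $d_i$ later matches of $i$ all belong to $V$, so $S\le\sum_{j\in V}h_j$. By the definition of $\lambda$, every separated set $J$ satisfies $\sum_{j\in J}h_j^2\le\lambda^2S$.

Order $V$ uniformly at random, and let $J$ consist of the indices that precede all their other matches. This set is separated and contains $j$ with probability $1/e_j$. Taking expectations gives $\sum_{j\in V}h_j^2/e_j\le\lambda^2S$. By the Cauchy–Schwarz inequality,

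$$S^2\le\Big(\sum_{j\in V}e_j\Big)\Big(\sum_{j\in V}\frac{h_j^2}{e_j}\Big)\le4M\lambda^2S.\qquad\square$$

**Lemma A2.** *For every $t\in\mathbb Z_N$,*

$$\sum_{i\le t}\frac{d_i^2}{c_i(t)}\le4\lambda^2LM.$$

**Proof.** Color $t,t-1,\ldots,1$ in this order. Give each index the least positive integer not used by a previously colored match. Index $i$ has $c_i(t)-1$ such matches, so its color is at most $c_i(t)$. Each color class is separated. By Lemma A1, the class of color $h$ contributes at most $4\lambda^2M/h$ to the sum. Finally, $\sum_{h\le N}1/h\le L$. □

The next lemma is the standard threshold bound for priority sampling (see [13,19]). We include its short proof.

**Lemma A3.** *Let $\gamma_j>0$ be finitely many constants, and let the $\xi_j$ be independent and uniform on $(0,1)$. For $k\ge2$, let $Z$ be the $k$-th largest of the values $\gamma_j/\xi_j$, or $0$ if there are fewer than $k$. Then $\mathrm E[Z]\le\sum_j\gamma_j/(k-1)$.*

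**Proof.** Assume that there are at least $k$ values. They are almost surely distinct. Let $Z_j$ be the $(k-1)$-th largest value after omitting the $j$-th. The $j$-th value is among the largest $k-1$ exactly when it exceeds $Z_j$, and in that case $Z_j=Z$. Therefore

$$(k-1)Z=\sum_jZ_j\,\mathbf 1\{\xi_j<\gamma_j/Z_j\}.$$

Since $Z_j$ is independent of $\xi_j$, the $j$-th term has expectation at most $\gamma_j$. □

**Proof of Theorem 2 for Algorithm 1.** Points before $s$ do not affect the records $i\ge s$. It is thus enough to treat the window $[1,N]$.

With the notation (2), put $\omega_i:=\omega_i(N)$ and $W_i:=\omega_i\mathbf 1\{\xi_i<1/\omega_i\}$. Then $\hat M[1,N]=\sum_id_iW_i$, and

$$\mathrm E[W_i\mid\mathcal F_i]=1,\qquad \mathrm E[W_i^2\mid\mathcal F_i]=\omega_i.$$

The first identity proves unbiasedness.

To bound $\mathrm E[\omega_i]$, define for $j>i$ the deterministic numbers

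$$\gamma_{ij}:=\sum_{\tau=j}^N\frac{\mathbf 1\{j\sim\tau\}}{c_i(\tau)}.$$

Because $c_i$ is nondecreasing, $c_j(t)/c_i(t)\le\gamma_{ij}$ for all $t\ge j$. Hence every ratio $z_i(t)/c_i(t)$ is at most the $k$-th largest of the values $\gamma_{ij}/\xi_j$ with $j>i$.

Let $a_\tau:=\#\{j\le\tau:j\sim\tau\}$, so that $\sum_\tau a_\tau=N+M$. Lemma A3 gives

$$\mathrm{Var}[W_i]=\mathrm E[\omega_i]-1\le\frac1{k-1}\sum_{j>i}\gamma_{ij}\le\frac1{k-1}\sum_{\tau\ge i}\frac{a_\tau}{c_i(\tau)}.$$

For $j>i$, the variable $W_j$ is $\mathcal F_i$-measurable, so $W_i$ and $W_j$ are uncorrelated. By Lemma A2,

$$\mathrm{Var}\big[\hat M[1,N]\big]\le\frac1{k-1}\sum_\tau a_\tau\sum_{i\le\tau}\frac{d_i^2}{c_i(\tau)}\le\frac{4\lambda^2LM(N+M)}{k-1}.\qquad\square$$

**Proof of Theorem 2 for Algorithm 2.** Fix $r$. Draw all marks in advance, so that the counters are defined even for deleted records. Write $g_{i,t}$ for the value of $g_i(r)$ at time $t$. Let $W_i$ be the current weight of record $i$, taken to be $1$ before its arrival and $0$ after its deletion.

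Condition on the marks. Step 3 multiplies the weights by factors that, given the past, are independent and have mean one. Thus $\mathrm E[W_i]=1$ and $\mathrm E[W_iW_j]=1$ for $i\ne j$ at all times.

If $i\in G_t$ is stored, the second moment of its new weight, given the past, is

$$\frac{W_i^2}{\pi_i}\le\frac{W_iD(r)}{g_{i,t}}=W_i^2+\sum_{j\in G_t\setminus\{i\}}W_iW_j\frac{g_{j,t}}{g_{i,t}}.$$

The right-hand side is also a valid bound if $i$ has been deleted. Summing over time shows that the final weights satisfy

$$\mathrm E[W_i^2\mid\text{marks}]\le1+\sum_{t:\,i\in G_t}\ \sum_{j\in G_t\setminus\{i\}}\frac{g_{j,t}}{g_{i,t}}.$$

Different counters are independent, so (1) gives $\mathrm E[g_{j,t}/g_{i,t}]\le3c_j(t)/(2c_i(t))$. Each $j$ belongs to at most $L$ blocks, so $\sum_t\sum_{j\in G_t}c_j(t)\le L(N+M)$. Using $\sum_id_i^2\le M^2$ and Lemma A2, we obtain

$$\sum_id_i^2\,\mathrm E[W_i^2]\le M^2+\frac32\sum_t\Big(\sum_{j\in G_t}c_j(t)\Big)\sum_{i\in G_t}\frac{d_i^2}{c_i(t)}\le7\lambda^2L^2M(N+M).$$

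The counters $\nu_i'$ are independent of each other and of the weights. By (1), the terms $W_i\nu_i'(r)$ have means $d_i$, are uncorrelated, and have second moments at most $2d_i^2\,\mathrm E[W_i^2]$. Both claims follow. □

**Proof of Theorem 3.** For every $x\ge0$,

$$x(N+x)\le(1+N/b)\max\{x,b\}^2.$$

Part (i) follows from this inequality, Theorems 1 and 2, and Chebyshev's inequality.

For part (ii), average $\lceil56\lambda^2L^2F\rceil$ independent copies of Algorithm 2. At a fixed $r$, the average has the required accuracy with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log N)$ independent averages fails with probability at most $N^{-3}$.

Both $M(r)$ and its estimate depend on $r$ only through the set of matched pairs. As $r$ varies, there are at most $N^2$ such sets. The estimate is therefore accurate for all $r$ except with probability $1/N$.

There are $O(\lambda^2F\log^3N)$ copies in total. If their number is less than $N$, all of them obey the bound in Theorem 1(ii) except with probability $1/N$. Otherwise the stated memory suffices to store the input. □

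**Proof of Theorem 4.** A buffer of $m+1$ values produces the templates as the series is read. Apply Theorem 3 to both template sequences, with accuracy $\epsilon/3$ and $\lambda^2\le4^{m+1}$. If $B\ge b$, then also $A\ge b$. When both estimates are accurate, the error in sample entropy is at most

$$\log\frac{1+\epsilon/3}{1-\epsilon/3}\le0.7\epsilon.$$

It remains to bound the precision in part (i). We may assume $\epsilon\ge1/N$, since otherwise the input can be stored. Except with probability $3/N$ in each run, all $\xi_i\ge N^{-2}$, and

$$|a\xi_i-a'\xi_j|\ge N^{-5}\quad\text{for all } i\ne j \text{ and } a,a'\in\mathbb Z_N.$$

On this event, truncating the $\xi_i$ to $\lceil8\log_2N\rceil$ bits changes no comparison of scores. It changes each weight by a factor $1+O(N^{-6})$, which the remaining error allowance absorbs. Scores and weights are then ratios of $O(\log N)$-bit integers. □

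For the lower bounds, we use the following result on the index problem [20].

**Theorem A1.** *Suppose that Alice knows $\beta\in\{0,1\}^q$, Bob knows $l\in\mathbb Z_q$, and Alice sends Bob one message. If Bob finds $\beta_l$ with probability at least $2/3$ for all $\beta$ and $l$, then the message has $\Omega(q)$ bits in the worst case, even with shared randomness.*

From here on, $r=1$. For nonempty finite separated sets $I,J$ in a normed space, let $P:=\#I$ and $Q:=\#J$. Let $\kappa$ be the number of matched pairs in $I\times J$, and put

$$\Lambda:=\frac{\kappa^2}{PQ}.$$

**Lemma A4.** *Suppose that $\kappa\ge\max\{P,Q\}$, $\epsilon\le1/200$ and $\kappa^2\epsilon^{-2}\le b\le\epsilon^2n^2/\kappa^2$. Then there are numbers*

$$q=\Omega\big(\Lambda\epsilon^{-2}(1+n/b)\big),\qquad T\le b,\qquad\Delta\ge20\epsilon b,$$

*and lists of points $\mathcal A(\beta)$ for $\beta\in\{0,1\}^q$ and $\mathcal B(l)$ for $l\in\mathbb Z_q$, with the following properties. Their lengths are at most $n/2$ and do not depend on $\beta$ or $l$. The concatenation of $\mathcal A(\beta)$ and $\mathcal B(l)$ has exactly $T+\beta_l\Delta$ matched pairs.*

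**Proof.** Put $\sigma:=1600\epsilon^2bQ/\kappa^2\ge1$, and define

$$(a,g,q):=\begin{cases}\big(\lceil\sqrt\sigma\rceil,\ 1,\ \lfloor b/(4\sigma P)\rfloor\big),&b>n/2,\\[2pt] \big(1,\ \lceil\sigma\rceil,\ \lfloor n/(4\sigma P)\rfloor\big),&b\le n/2.\end{cases}$$

Since $b/(4\sigma P)=\Lambda/(6400\epsilon^2)>6$, the number $q$ has the stated size. In both cases $ga^2\ge\sigma$. Also $gQ\le b$: this is clear in the first case, and in the second $gQ\le2\sigma Q\le3200\epsilon^2b$. Hence

$$w:=\big\lfloor\sqrt{b/(gQ)}\big\rfloor\ge\tfrac12\sqrt{b/(gQ)}.$$

Choose translates of $I\cup J$, indexed by $\mathbb Z_q\times\mathbb Z_g\times\{0,1\}$, with no matches between different translates. For every $j\in\mathbb Z_q$ and $f\in\mathbb Z_g$, the list $\mathcal A(\beta)$ contains $a$ copies of each point of $I$ in translate $(j,f,\beta_j)$. For every $f\in\mathbb Z_g$, the list $\mathcal B(l)$ contains $w$ copies of each point of $J$ in translate $(l,f,1)$.

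In the first case, the lengths are $qaP\le b/\sqrt\sigma\le n/40$ and $wQ\le\sqrt{bQ}\le\epsilon n$. In the second, they are $qgP\le n/2$ and $gwQ\le\sqrt{gQb}\le b\le n/2$.

The number of matched pairs within the two lists is

$$T=qgP\binom a2+gQ\binom w2\le\frac b2+\frac b2.$$

The number between them is $\beta_l\Delta$, where

$$\Delta=gaw\kappa\ge\tfrac12\sqrt{\sigma b\kappa^2/Q}=20\epsilon b.\qquad\square$$

For a general norm, we need sets of bounded size that nearly attain $\lambda$.

**Lemma A5.** *For every norm on $\mathbb R^m$, there are separated sets with*

$$\max\{P,Q\}\le\kappa\le(4m)^{2m},\qquad\Lambda=\Omega\big(\lambda^2/(m\log(2m))^2\big).$$

**Proof.** In the coordinates of an Auerbach basis, $\|\mathbf p\|_\infty\le\|\mathbf p\|\le m\|\mathbf p\|_\infty$. By scaling, we can choose separated sets at $r=1$ and nonnegative unit vectors $\mathbf v,\mathbf v'$ with $\mathbf v^\top K\mathbf v'\ge0.9\lambda$, where $K$ is the matrix of the two sets.

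A randomly shifted grid of side $2m$ puts each matched pair in one cell with probability at least $1/2$. For some shift, the pairs within cells therefore contribute at least $0.45\lambda$ to $\mathbf v^\top K\mathbf v'$. These pairs form a block diagonal matrix, so the block $K'$ of some cell has $\|K'\|_2\ge0.45\lambda$. A cell has diameter at most $2m^2$. Comparing volumes shows that $K'$ has at most $n_0:=(5m^2)^m$ rows and at most $n_0$ columns.

Put $H:=1+\log n_0$. Let $\mathbf h$ be a nonnegative vector with at most $n_0$ entries, sorted as $h_1\ge h_2\ge\cdots$. Then $\|\mathbf h\|_2^2\le H\max_jjh_j^2$. The set $S$ of its $j$ largest entries, for a maximizing $j$, thus satisfies

$$\frac{\langle\mathbf 1_S,\mathbf h\rangle^2}{\#S}\ge\frac{\|\mathbf h\|_2^2}{H}.$$

Apply this first to the image under $K'$ of a nonnegative leading right singular vector of norm one. This gives a set $I$ of rows with $\|K'^\top\mathbf 1_I\|_2^2/\#I\ge\|K'\|_2^2/H$. Apply it next to $K'^\top\mathbf 1_I$. This gives a set $J$ of columns with

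$$\Lambda\ge\frac{\|K'\|_2^2}{H^2}\ge\frac{\lambda^2}{5H^2}.$$

Delete the points of either set that have no match in the other. This does not decrease $\Lambda$, and it ensures $\kappa\ge\max\{P,Q\}$. Finally, $\kappa\le3^mn_0\le(4m)^{2m}$. □

**Proof of Theorem 5.** Let $h$ be the least positive integer with $\binom h2\ge b$. Then $h<\sqrt{2b}+2$. By (5), $\binom{h+1}2\le2b$ and $h+1\le N/2$.

(i) Use the sets (3) with side parameter $m$. They have $\kappa=(2m)^m\ge\max\{P,Q\}$ and $\Lambda\ge4^m/e$. By (5), Lemma A4 applies with

$$n:=\lfloor N/(2m+2)\rfloor\ge N/(8m).$$

There are at most $n$ translates. Place them at consecutive nonnegative multiples of $2m+2$ along the first axis, so that all coordinates are integers in $[0,N]$.

Form a series as follows. Write each point of $\mathcal A(\beta)$, and then each point of $\mathcal B(l)$, as $m$ consecutive values followed by a separator. Append $h+m$ copies of $-2$. Fill the remaining positions, of which there is at least one, with separators. A separator at position $j$ has the value $-2j-2$. All entries lie in $[-5N,5N]$.

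A separator differs from every other entry by at least $2$, so a template containing one matches no other template. The remaining templates of length $m$ are the listed points and the $h+1$ windows of the constant run. These two groups do not match each other. The remaining templates of length $m+1$ are the $h$ windows of the run. Consequently,

$$B=\binom h2\ge b,\qquad A=\binom{h+1}2+T+\beta_l\Delta.$$

Since $\binom{h+1}2+T\le3b$, the two possible values of sample entropy differ by at least $\log(1+20\epsilon/3)>2\epsilon$.

Alice runs the algorithm on the part of the series that encodes $\mathcal A(\beta)$ and sends its memory state. Bob completes the run and recovers $\beta_l$ with probability at least $2/3$. By Theorem A1, the state has

$$\Omega(q)=\Omega\big(4^m\epsilon^{-2}(1+N/(mb))\big)\ \text{bits}.$$

(ii) Use the sets of Lemma A5. By (5), Lemma A4 applies with $n:=\lfloor N/2\rfloor$. After $\mathcal A(\beta)$ and $\mathcal B(l)$, append $h$ copies of a remote point. Complete the stream to length $N$ with points that match nothing else. Then

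$$M=\binom h2+T+\beta_l\Delta\ge b.$$

The ratio of the two possible values is at least $1+20\epsilon/3>(1+\epsilon)/(1-\epsilon)$. An estimate within $\epsilon M$ therefore determines $\beta_l$, and Theorem A1 gives the stated bound. □
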